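# Exponential Lower Bounds for Sensitivity Types with Single-Output Primitives

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity type systems such as *DFuzz* certify differential privacy by composing Lipschitz constants. They reject some private programs, but the programmer can always try another algorithm. Barthe et al. embedded *DFuzz* into the relational refinement type system HOARe². We show that no efficient translation goes back, even if it may replace the algorithm and give up most of its accuracy.

Our results hold for *DFuzz* with general recursion and the bag operations map, split, union and sum. The library may contain arbitrary numeric and noise primitives that return a single value and take a vector, under the maximum metric, of tuples of bounded length. Primitives with several numeric results, such as conditional swap, are not covered, and neither are joins.

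The rank of a database of vectors in $\mathbb F_2^d$ has sensitivity 1 and is computable in polynomial time. A well-typed program that approximates it within $d/6$, with certified sensitivity $K\ge1$, needs $2^{\Omega((\sqrt d/K)^{2/5})}$ steps. We prove similar bounds for adaptive private programs with a small privacy parameter. The bounds use no complexity assumption. They follow from a concentration inequality for typed programs that needs only local independence.

## 1 Introduction

When a type checker rejects a correct program, we tend to expect that some rewriting will get it accepted. Several languages for *differential privacy* rest on this expectation. A randomized program is $\epsilon$-differentially private if adding or removing a record changes the probability of each output by a factor of at most $e^\epsilon$. The basic way to achieve this is to add Laplace noise to a function of low *sensitivity*, meaning one that a single record cannot change by much [5]. *Fuzz* [20] and *DFuzz* [6] bound sensitivity with linear types.

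Relational verification instead reasons about two runs of the program with arbitrary assertions. Barthe, Gaboardi, Gallego Arias, Hsu, Roth and Strub [2] built HOARe² on this idea and embedded a fragment of *DFuzz* into it. The generality comes with harder proof obligations. Does it let us compute anything new?

An untypable program does not answer this question, since a different program may solve the same problem. Indeed, with unlimited time, every 1-sensitive function $f$ on bit strings has the well-typed implementation $\min_z\,(f(z)+\|x-z\|_1)$. The question is therefore about efficiency. Typed programs are not computationally weak, either: using $\min$, $\max$ and $1-v$, they can evaluate any single-output Boolean circuit at sensitivity 1.

**Contributions.** We prove that relational reasoning can be exponentially more efficient. Our theorems concern *DFuzz* with a library of *width* $r$ (Definition 4.1). Such a library has the four bag operations above, and any numeric or noise primitives that take a vector of $r$-tuples under the maximum metric and return one value. It may include the Laplace mechanism and the exponential mechanism over a tabulated range. It may not include conditional swap or joins. For fixed $r$, our results are as follows.

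- We prove that sensitivity circuits, an abstraction of typed programs, satisfy a version of McDiarmid's inequality on inputs that are only locally independent (§3). General low-sensitivity functions do not, even when computable in polynomial time.
- We unroll higher-order, recursive, probabilistic programs into sensitivity circuits (§4).
- We derive two separations (§5). At $\epsilon=d^{-3/4}$, a polynomial-time HOARe² program releases rank with error $O(d^{3/4})$, while a *DFuzz* program with error $d/6$ needs $2^{\Omega(d^{1/10})}$ steps. A decoding problem on lists of $N$ bits gives a superpolynomial separation already at $\epsilon=1/\mathrm{polylog}\,N$.

To our knowledge, these are the first superpolynomial lower bounds for private computation in a sensitivity type system. Earlier work is reviewed in §6, and §7 describes what remains open.

## 2 The lower bound, informally

Draw about $d$ random vectors from $\mathbb F_2^d$. Their rank is close to $d$. If they are drawn from a hidden random subspace of dimension $d/2$, the rank is at most $d/2$. The two distributions look the same on any fixed eighth of the universe. We will show that an efficient typed program returns nearly the same value on typical databases of both kinds.

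A typing derivation gives each intermediate real value $g$ a *certificate* $s_g$, where $s_g(u)$ bounds the effect of record $u$ on $g$. If the certificate has small support, then $g$ is concentrated under both distributions and can be replaced by its mean. Doing this at every step accumulates too much error.

Our first step avoids this by *flattening* the certificates. At a logarithmic cost in sensitivity, every certificate can be enlarged to a function $\bar s_g$ that equals a constant floor $\alpha_g$ outside a small set.

Our second step gives each value the relational refinement

$$
\Big\{v::\mathbb R \;\Big|\; |v_\triangleleft-v_\triangleright|\le w\,\alpha_g+\sum_{u\in x_\triangleleft\triangle x_\triangleright}\big(\bar s_g(u)-\alpha_g\big)\Big\},
$$

where $w$ is about $\sqrt d$. Here $x_\triangleleft$ and $x_\triangleright$ are any two *typical* databases, however far apart. The sum involves only a small part of the universe, so ordinary concentration applies to it. This lets us raise the floor whenever the next operation requires it, with no increase in $w$. The depth of the computation therefore causes no further loss.

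## 3 Sensitivity Circuits

### 3.1 Definitions

Let $U$ be a set of $N$ *sites*. A database is a subset $x\subseteq U$. For a function $a$ on $U$, write $a(D)=\sum_{u\in D}a(u)$. For a pair of databases $x,x'$, write $\Delta g=|g(x)-g(x')|$. Logarithms are in base 2.

Fix a positive integer $b$ such that $2b$ divides $N$. A set of at most $N/b$ sites is *local*. An event is local if it depends only on a local set.

**Definition 3.1 (Sensitivity circuit).** A *sensitivity circuit* is a sequence of *gates* $g:2^U\to\mathbb R$, each with a certificate $s_g:U\to\mathbb R_{\ge0}$. Each gate satisfies one of the following conditions for all pairs $x,x'$.

- *Input gate:* $\Delta g\le s_g(x\triangle x')$, and either $g(x)=a_0+a(x)$ is affine or $s_g$ has local support.
- *Sum gate:* $\Delta g\le\Delta g_1+\Delta g_2$ for two earlier gates, and $s_g=s_{g_1}+s_{g_2}$.
- *Max gate:* $\Delta g\le c\max_j\Delta g_j$ for some $c\ge0$ and any number of earlier gates, and $s_g=c\max_j s_{g_j}$ pointwise.

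The *size* is the number of gates and wires. The last gate $o$ is the output, and the *certified sensitivity* is $\|s_o\|_\infty$.

Gates need not be monotone or efficiently computable. By induction, $\Delta g\le s_g(x\triangle x')$ at every gate.

Let $\nu$ include each site independently with probability $q>0$, and let $n=qN$. A distribution $\mu$ is a *$\beta$-local copy* of $\nu$ if $|\mu(A)-\nu(A)|\le\beta$ for every local event $A$.

**Theorem 3.1 (Concentration under local independence).** *Consider a circuit of size at most $S$ and certified sensitivity at most $K$. Let $L=\lceil\log(8bS)\rceil$ and $0<t\le2n$. There is a set $\mathcal G$ of databases such that:*

1. *$\Delta o\le320\,bL^2tK$ for all pairs in $\mathcal G$;*
2. *every $\beta$-local copy $\mu$ of $\nu$ has $\mu(\mathcal G)\ge1-2^L\big(2Le^{-t^2/4n}+\beta\big)$.*

For the proof, partition $U$ into $b$ local blocks and replace each affine gate by the sum of its $b$ parts. All input certificates now have local support. The output certificate is unchanged, and the size is at most $4bS\le2^{L-1}$.

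### 3.2 Flattening certificates

Write $\mathrm{op}_g$ for the operation by which a non-input gate combines certificates, either $+$ or $c\max$. Going through the gates in order, define

$$
p_g=\begin{cases}s_g&\text{at an input gate,}\\ \mathrm{op}_g(\bar s_{g_1},\bar s_{g_2},\dots)&\text{otherwise.}\end{cases}
$$

Let $I_g$ consist of $N/2b+1$ sites where $p_g$ is largest, and put

$$
\zeta_g=2^{-L}\|p_g\|_\infty,\qquad \alpha_g=\min_{u\in I_g}p_g(u)+\zeta_g,\qquad \bar s_g=\max(p_g,\alpha_g).
$$

Then $s_g\le p_g\le\bar s_g$, and $\bar s_g-\alpha_g$ is supported on at most $N/2b$ sites.

**Lemma 3.1 (Flattening).** *$\|\bar s_o\|_\infty\le4bLK$.*

*Proof.* Choose $2b(L-1)$ sites independently and uniformly. They miss a given $I_g$ with probability at most $e^{-(L-1)}$, and there are at most $2^{L-1}$ gates. So some choice meets every $I_g$. Add a site where $\bar s_o$ attains its maximum $M$, and call the resulting set $H$. Then $|H|\le2bL$.

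For a nonnegative vector $z$ indexed by gates, define

$$
\Phi_g(z)=z_g+\mathrm{op}_g\big(\Phi_{g_1}(z),\Phi_{g_2}(z),\dots\big),
$$

omitting the second term at input gates. Each $\Phi_g$ is monotone, positively homogeneous and subadditive. Let $z^u$ equal $s_g(u)$ at input gates and $0$ elsewhere, so that $\Phi_g(z^u)=s_g(u)$. Set $z=\zeta+\sum_{u\in H}z^u$.

We claim that $\bar s_g(u)\le\Phi_g(z)$ for all gates $g$ and all $u\in H$. The definition of $z$ at input gates, and the induction hypothesis elsewhere, give $p_g(u)\le\Phi_g(z)-\zeta_g$ for $u\in H$. Since $H$ meets $I_g$, we also get $\alpha_g\le\Phi_g(z)$. This proves the claim. Subadditivity now gives

$$
M\le|H|K+\sum_g\zeta_g\,\Phi_o(\mathbf 1_g),
$$

where $\mathbf 1_g$ is the unit vector at $g$.

For all gates $g,h$ and all sites $u$, we have $\bar s_g(u)\,\Phi_h(\mathbf 1_g)\le\bar s_h(u)$. This is immediate when $h=g$, when $h$ precedes $g$, or when $h$ is an input gate. Otherwise it follows by induction from $\bar s_h\ge p_h$. Taking $h=o$ gives $\zeta_g\Phi_o(\mathbf 1_g)\le2^{-L}M$. Hence $M\le2bLK+M/2$. ∎

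### 3.3 Raising the floor

We use a standard form of the bounded differences inequality.

**Lemma 3.2.** *If toggling one site changes $F$ by at most $\kappa$, then*

$$
\mathbf E_\nu\,e^{\lambda(F-\mathbf E_\nu F)}\le e^{\lambda^2\kappa^2n}\qquad\text{whenever }|\lambda|\kappa\le1 .
$$

*For $0\le t\le2n$, each event $\pm(F-\mathbf E_\nu F)>\kappa t$ has $\nu$-probability at most $e^{-t^2/4n}$.*

*Proof.* Reveal the indicators $X_u$ of the sites in order. The martingale increments are $(X_u-q)c_u$, where $c_u$ depends only on earlier sites and $|c_u|\le\kappa$. Since $e^v\le1+v+v^2$ for $|v|\le1$, each increment contributes a factor of at most $1+\lambda^2\kappa^2q$. For the tails, apply Markov's inequality with $|\lambda|\kappa=t/2n$. ∎

The next lemma passes the existing error $E$ through with coefficient exactly 1. This is what allows it to be applied at every gate. Put $w=40Lt$.

**Lemma 3.3 (Raising the floor).** *Let $\delta>0$, and let $a:U\to[0,2^L\delta]$ have local support. Suppose that*

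$$
\Delta f\le E+a(x\triangle x')
$$

*for all pairs in a set $\mathcal G$. There is a local event $A$ with $\nu(A)\ge1-2Le^{-t^2/4n}$ such that, for all pairs in $\mathcal G\cap A$,*

$$
\Delta f\le E+w\delta+\sum_{u\in x\triangle x'}(a(u)-\delta)_+ .
$$

*Proof.* We may assume that $\mathcal G$ is nonempty. Following McShane [16], define

$$
F(z)=\min_{x\in\mathcal G}\big(f(x)+a(z\triangle x)\big).
$$

Then $\Delta F\le a(x\triangle x')$ for all pairs of databases, so $F$ depends only on the support of $a$. On $\mathcal G$ we have $f-E\le F\le f$, and therefore $\Delta f\le E+\Delta F$.

For $1\le j\le L$, let $F_j$ be the conditional expectation of $F$ under $\nu$, given the sites with $a(u)>2^j\delta$. Let $A$ be the local event that $|F-F_j|\le2^j\delta t$ for all $j$. Lemma 3.2, applied conditionally, gives the bound on $\nu(A)$.

Fix $x,x'\in\mathcal G\cap A$, and define

$$
D_j=\{u\in x\triangle x':a(u)>2^j\delta\},\qquad n_j=|D_j|,\qquad \Sigma=\sum_{u\in x\triangle x'}(a(u)-\delta)_+ .
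$$

Since $\Delta F_j\le a(D_j)$, we have

$$
\Delta F\le2^{j+1}\delta t+a(D_j).\tag{1}
$$

For $j\ge2$, each site of $D_{j-1}\setminus D_j$ contributes at least $(2^{j-1}-1)\delta\ge2^{j-2}\delta$ to $\Sigma$. Thus (1) gives

$$
\Delta F\le\Sigma+\delta\big[2^{j+1}t+n_j-2^{j-2}(n_{j-1}-n_j)\big].
$$

If some bracket is nonpositive, we are done. Otherwise,

$$
n_{j-1}<(1+2^{2-j})\,n_j+8t\qquad(2\le j\le L).
$$

Now $n_L=0$ and $\prod_{j\ge2}(1+2^{2-j})<5$, so $n_1\le40(L-1)t$. Using (1) with $j=1$, we conclude that

$$
\Delta F\le\Sigma+(4t+n_1)\delta\le\Sigma+w\delta .\qquad∎
$$

### 3.4 Concentration

*Proof of Theorem 3.1.* Start with $\mathcal G=2^U$. We visit the gates in order and intersect $\mathcal G$ with local events, so that each visited gate satisfies

$$
\Delta g\le w\alpha_g+(\bar s_g-\alpha_g)(x\triangle x')\qquad\text{on }\mathcal G.\tag{2}
$$

If $p_g=0$, then $g$ is constant and (2) holds. Assume $p_g\ne0$.

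Suppose that some function $f$ satisfies $\Delta f\le w\alpha+(p-\alpha)(x\triangle x')$ on $\mathcal G$. Suppose also that $0\le\alpha\le p\le p_g$ pointwise, and that $p-\alpha$ has local support. Then $\delta=\alpha_g-\alpha$ is at least $\zeta_g$, so $p-\alpha\le2^L\delta$. After one intersection, Lemma 3.3 bounds $\Delta f$ by the right side of (2). We use this observation in three ways.

- At an input gate, take $f=g$, $\alpha=0$ and $p=s_g$.
- At a sum gate, take $f=g$, $\alpha=\alpha_{g_1}+\alpha_{g_2}$ and $p=p_g$. The hypothesis is the sum of (2) for $g_1$ and $g_2$. The support of $p-\alpha$ has at most $N/b$ sites.
- At a max gate, take $f=cg_j$, $\alpha=c\alpha_{g_j}$ and $p=c\bar s_{g_j}$ for each $j$ in turn. Then use $\Delta g\le c\max_j\Delta g_j$.

Let $M=\|\bar s_o\|_\infty$. If $M>0$, apply Lemma 3.3 once more, to (2) at the output, with $\delta=M$. By Lemma 3.1,

$$
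\Delta o\le w(\alpha_o+M)\le2wM\le320\,bL^2tK .
$$

We have intersected at most $2^L$ local events, and each fails under $\mu$ with probability at most $2Le^{-t^2/4n}+\beta$. ∎

For constant $b$, the theorem forces a gap of about $\sqrt n$ between true and certified sensitivity. In this circuit model, no gap larger than $\sqrt N$ is possible on $N$ bits, where $N$ is a power of two. To see this, let $g_1,\dots,g_N$ be the affine gates given by the rows of a Hadamard matrix. Each has certificate 1, and

$$
\max_j\Delta g_j\ge\|x-x'\|_2\ge\|x-x'\|_1/\sqrt N .
$$

So every 1-sensitive function is a single max gate over them, with $c=\sqrt N$.

## 4 Unrolling *DFuzz*

### 4.1 The language

We start from *DFuzz* as presented in [2, §4]. It has reals, singleton types, sized lists with the $\ell_1$ metric, functions $!_R\sigma\multimap\tau$, index quantifiers and a monad $\mathfrak M$ of discrete distributions. Grades $R$ lie in $[0,\infty]$. As in [2], $R\cdot\infty=\infty$ even for $R=0$, and scaling a context does not affect variables absent from it.

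We allow general recursion. We also add discrete types $\iota$ (such as Booleans, integers and records), pairs, vectors and bags. Omitting indices, the rules that combine grades are these:

$$
\frac{\Gamma,x:\,!_R\sigma\vdash e:\tau}{\Gamma\vdash\lambda x.e:\;!_R\sigma\multimap\tau}\qquad
\frac{\Gamma\vdash e:\;!_R\sigma\multimap\tau\quad\Gamma'\vdash e':\sigma}{\Gamma+R\Gamma'\vdash e\,e':\tau}\qquad
\frac{\Gamma,f:\,!_\infty\tau\vdash v:\tau}{\infty\Gamma\vdash\mathsf{rec}\,f.v:\tau}
$$

$$
\frac{\Gamma\vdash e:\sigma\quad\Gamma'\vdash e':\sigma'}{\Gamma+\Gamma'\vdash(e,e'):\sigma\otimes\sigma'}\qquad
\frac{\Gamma'\vdash e:\sigma\otimes\sigma'\quad\Gamma,x:\,!_R\sigma,y:\,!_R\sigma'\vdash e':\tau}{\Gamma+R\Gamma'\vdash\mathsf{let}\,(x,y)=e\ \mathsf{in}\ e':\tau}
$$

$$
\frac{\Gamma\vdash e_j:\sigma\ \text{ for all }j}{\Gamma\vdash\langle e_1,\dots,e_k\rangle:\mathsf{vec}\,\sigma}\qquad
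\frac{\Gamma\vdash e:\tau}{\infty\Gamma\vdash\mathsf{return}\,e:\mathfrak M[\tau]}\qquad
\frac{\Gamma\vdash e:\mathfrak M[\sigma]\quad\Gamma',x:\,!_\infty\sigma\vdash e':\mathfrak M[\tau]}{\Gamma+\Gamma'\vdash\mathsf{let}\,x\leftarrow e\ \mathsf{in}\ e':\mathfrak M[\tau]}
$$

A variable is used at grade 1, and grades may always be increased. List construction and case analysis follow the rules for pairs, with all branches sharing one context. We write $\sigma\to\tau$ for grade $\infty$ and $\sigma\multimap\tau$ for grade 1.

**Definition 4.1 (Library of width $r$).** For $r\ge1$, a library has *width* $r$ if its constants are of the following kinds.

1. *Public operations:* arbitrary functions on first-order data, at grade $\infty$.
2. *Vector operations:* $\mathsf{tab}:\mathbb N\to(\mathbb N\to\sigma)\multimap\mathsf{vec}\,\sigma$ and $\mathsf{get}:\mathbb N\to\mathsf{vec}\,\sigma\multimap\sigma$. The term $\mathsf{tab}\,k\,f$ reduces to $\langle f\,1,\dots,f\,k\rangle$.
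3. *Bag operations,* where union adds multiplicities and summands are clipped to $[-1,1]$:

$$
\begin{aligned}
\mathsf{map}&:(\iota\to\iota')\to\mathsf{bag}\,\iota\multimap\mathsf{bag}\,\iota' &\quad
\mathsf{split}&:(\iota\to\mathbb B)\to\mathsf{bag}\,\iota\multimap\mathsf{bag}\,\iota\otimes\mathsf{bag}\,\iota\\
\mathsf{sum}&:(\iota\to\mathbb R)\to\mathsf{bag}\,\iota\multimap\mathbb R &
\mathsf{union}&:\mathsf{bag}\,\iota\otimes\mathsf{bag}\,\iota\multimap\mathsf{bag}\,\iota .
\end{aligned}
$$

4. *Numeric primitives* of type $!_c\,\mathsf{vec}(\mathbb R^{\otimes r})\multimap\mathbb R$. On vectors of each length, such a primitive may be any function that is $c$-Lipschitz for the norm $\max_j\sum_{l\le r}|v_{jl}|$.
5. *Noise primitives* with the same argument type and result $\mathfrak M[\iota]$ or $\mathfrak M[\mathbb R]$. On vectors of each length, the log-probability of each possible outcome is $c$-Lipschitz for that norm.

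Primitives of kinds 4 and 5, and their constants $c$, may depend on further arguments of grade $\infty$.

Width 2 already allows addition, scaling, clipping, and the minimum, maximum and median of a vector. It also allows the discretized Laplace mechanism, the exponential mechanism on a vector of scores, and the sparse vector technique on a vector of queries.

Evaluation is call-by-value. A monadic term is run by sampling at the head of its nested binds. Each reduction costs one step, and a call of kind 4 or 5 also costs the length of its vector. Functions passed to bag operations must be total, and we charge nothing for running them.

### 4.2 From programs to circuits

The input type $\mathsf{db}$ is either $\mathsf{bag}\,U$, or the type of real lists of length $N$. In the second case a database is given by its indicator vector. The *transcript* of a run is its sequence of sampled values.

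**Theorem 4.1 (Unrolling).** *Let $P$ be a closed program over a library of width $r$. Let $K,\epsilon<\infty$ and $T\ge1$.*

1. *Suppose $P:\;!_K\,\mathsf{db}\multimap\mathbb R$ halts within $T$ steps on some database. Then it is computed on all databases by a sensitivity circuit of size at most $2^{r+3}T$ and certified sensitivity at most $K$.*
2. *Suppose $P:\;!_\epsilon\,\mathsf{db}\multimap\mathfrak M[\mathbb R]$. Then the output and the running time are determined by the transcript. For each transcript $y$ of a run that halts within $T$ steps, the function $\ell_y(x)=\ln\Pr[y\mid x]$ has a circuit of size at most $2^{r+3}T$ and certified sensitivity at most $\epsilon$.*

*Proof.* We execute $P$ symbolically, using *handles* for values that depend on the database. A real handle names a gate. A bag handle names a function $x\mapsto B_0\uplus\biguplus_{u\in x}B_u$, and has certificate $s(u)=|B_u|$.

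Fix a site $u$ and a fresh variable $\bullet$. Type each handle $h$ by an axiom that uses $\bullet$ at grade $s_h(u)$. Call the grade of $\bullet$ in a derivation its *weight*. The symbolic input has weight 1 for either input type, so the initial term has weight $K$ or $\epsilon$. The execution we describe does not depend on $u$.

*Handles do not affect control flow.* Consider a term of finite weight. An argument of grade $\infty$ in evaluation position contains no handle. Otherwise $\bullet$ would receive grade $\infty$, and addition, scaling and weakening would all preserve that grade. The same applies to the argument of $\mathsf{return}$. Thus public operations, element functions and returned values are free of handles. The only other operations that inspect reals or bags are those of kinds 3–5.

*Ordinary reductions do not increase weight.* We use the standard lemmas behind type preservation [6, 20]:

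- If $\Gamma,x:\,!_R\sigma\vdash e:\tau$ and $\Gamma'\vdash v:\sigma$, then $\Gamma+R\Gamma'\vdash e[v/x]:\tau$.
- An index variable may be instantiated, and a true constraint may be discharged.

Both follow by induction on derivations, using monotonicity, associativity and distributivity of grade arithmetic. The handle axiom is unaffected by these substitutions. Together with inversion, they cover application, pattern matching, index application, unfolding of recursion, and binding a returned value. The rule for vectors covers $\mathsf{tab}$ and $\mathsf{get}$.

*Bag operations do not increase weight.* They act on each $B_u$ separately. The operation $\mathsf{map}$ preserves $|B_u|$, $\mathsf{split}$ divides it between the two components, and $\mathsf{union}$ adds two such quantities. The operation $\mathsf{sum}$ yields an affine gate with certificate $|B_u|$.

*Numeric primitives do not increase weight.* Let the argument have entries $g_{jl}$, viewing literals as constant gates. By inversion, the call has weight at least

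$$
c\max_j\sum_{l\le r}s_{g_{jl}}(u).\tag{3}
$$

Use sum gates to build every signed sum $g_{j1}\pm\dots\pm g_{jr}$. For each $j$, the largest change in one of these signed sums equals $\sum_l\Delta g_{jl}$. So the result of the call is a max gate over them, with certificate (3). We replace the call by a handle for this gate. A call that contains no handles is simply evaluated.

*Sampling spends weight.* At a noise primitive, take the next value of $y$. By the same construction, its log-probability is a gate with certificate (3). Replace the call by $\mathsf{return}$ of that value. The enclosing binds add weights without scaling them, so the weight falls by at least (3).

Substituting the values of the handles at any database $x$ turns the symbolic execution into the actual execution on $x$. In part 1, the final value is a literal or a handle of weight at most $K$. In part 2, $\ell_y$ is the sum of the log-probability gates, whose certificates total at most $\epsilon$. These bounds hold at every $u$.

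Finally, count only the gates on which the output depends. Each vector entry needs at most $5\cdot2^r$ gates and wires, and each step needs at most four more. This gives the size bound. ∎

## 5 Differential Privacy

### 5.1 Relational typing

Both of our upper bounds use the following observation.

**Lemma 5.1.** *Let $f_1,\dots,f_m$ be integer-valued functions computed by a Boolean circuit. Suppose each changes by at most 1 between inputs related by an assertion $\mathsf{adj}$. There is a HOARe² program, of size and running time polynomial in the circuit size, that releases every $f_j$ with Laplace noise of scale $m/\epsilon$ and has type*

$$
\{x\mid\mathsf{adj}(x_\triangleleft,x_\triangleright)\}\to\mathfrak M_{\epsilon,0}\big[\{y\mid y_\triangleleft=y_\triangleright\}\big].
$$

*Proof.* Bind the wires of the circuit in order. The asynchronous rule for conditionals gives each wire a refinement stating its defining equation in both runs. These equations and $\mathsf{adj}$ entail $|v_\triangleleft-v_\triangleright|\le1$ for each result $v$. The rule Sub-Right of [2] accepts any valid entailment. The type of $\mathsf{lap}$ in [2, §5.1] then charges $\epsilon/m$ per result, and BindM adds the charges. ∎

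The lemma concerns the type system as defined. We do not claim that an SMT solver would discharge the entailment unaided.

### 5.2 Private rank

Let $U=\mathbb F_2^d$, and let $\mathrm{rank}(x)$ be the dimension of the span of $x$. Adding, removing or replacing a vector changes the rank by at most 1. Represent a database of at most $2d$ records as a list padded with zero vectors. Gaussian elimination and Lemma 5.1 give an $\epsilon$-private HOARe² program with expected error $1/\epsilon$.

*DFuzz* can also compute rank at sensitivity 1, in $2^{O(d^2)}$ steps, by minimizing $\dim W+|x\setminus W|$ over all subspaces $W$. We show that it cannot do so efficiently.

**Theorem 5.1 (Rank).** *There is a constant $c_0>0$ such that the following holds for all sufficiently large even $d$ and every library of width $r$. Call an answer* accurate *if it is within $d/6$ of $\mathrm{rank}(x)$.*

1. *Let $P:\;!_K\,\mathsf{bag}\,U\multimap\mathbb R$ with $1\le K<\infty$. Suppose $P$ gives an accurate answer within $T$ steps whenever $|x|\le2d$. Then*
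$$r+\log T\ge c_0\,(\sqrt d/K)^{2/5}.$$
2. *Let $P:\;!_\epsilon\,\mathsf{bag}\,U\multimap\mathfrak M[\mathbb R]$ with $1/d\le\epsilon\le1$. Suppose that, whenever $|x|\le2d$, it gives an accurate answer within $T$ steps with probability at least $2/3$. Then*
$$r+\log T\ge c_0\,(\epsilon\sqrt d)^{-2/5}.$$

Take $b=8$ and $q=d2^{-d}$, so that $n=d$. To sample from $\mu$, choose a uniform subspace $V$ of dimension $d/2$, and include each of its elements independently with probability $q'=d2^{-d/2}$.

**Lemma 5.2.** *The distribution $\mu$ is a $2^{-\Omega(d)}$-local copy of $\nu$. With probability $1-o(1)$, a sample from $\nu$ has at most $2d$ records and rank at least $0.9d$. With probability $1-o(1)$, a sample from $\mu$ has at most $2d$ records and rank at most $d/2$.*

*Proof.* Under both distributions, $|x|$ is binomial with mean $d$. A uniform set of $\lceil0.9d\rceil$ vectors is linearly independent with probability $1-2^{-\Omega(d)}$. This proves the claims about size and rank.

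Fix a set $J$ of $N/8$ sites. Under $\nu$, the set $x\cap J$ has expected size $d/8$, and it is a uniform subset of $J$ given its size. So, except with probability $2^{-\Omega(d)}$, it is a linearly independent set $z$ of size $j\le d/4$. It suffices to show that for each such $z$,

$$
\mu(x\cap J=z)\ge(1-2^{-\Omega(d)})\,q^j(1-q)^{|J|-j}.\tag{4}
$$

Put $Y=|(V\cap J)\setminus z|$. The left side of (4) equals

$$
\Pr[z\subseteq V]\;(q')^j\;\mathbf E\big[(1-q')^Y\mid z\subseteq V\big].
$$

We have

$$
\Pr[z\subseteq V]=\prod_{i=0}^{j-1}\frac{2^{d/2}-2^i}{2^d-2^i}\ge(1-2^{-d/4})\,2^{-jd/2},
$$

so the first two factors have product at least $(1-2^{-d/4})q^j$.

Given $z\subseteq V$, a vector outside the span of $z$ lies in $V$ with probability at most $2^{-d/2}$. Hence

$$
q'\,\mathbf E[Y\mid z\subseteq V]\le d2^{-d/4}+q(|J|-j).
$$

Use Jensen's inequality, $\ln(1-q')\ge-q'(1+q')$ and $q|J|=d/8$. The third factor is then at least $(1-2^{-\Omega(d)})e^{-q(|J|-j)}$. Since $e^{-q}\ge1-q$, this proves (4). ∎

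*Proof of Theorem 5.1.* Suppose the stated bound fails. The circuits of Theorem 4.1 have

$$
L\le r+\log T+10\le11(r+\log T)=O(d^{1/5}).
$$

Apply Theorem 3.1 with $t=4\sqrt{dL}$, which is at most $2d$ for large $d$. The set $\mathcal G$ then has probability at least $0.98$ under both $\nu$ and $\mu$.

In part 1, the output varies on $\mathcal G$ by at most

$$
10240\,L^{5/2}\sqrt d\,K\le10240\,(11c_0)^{5/2}\,d .
$$

Choose $c_0$ so that $10240\,(11c_0)^{5/2}=1/20$. By Lemma 5.2, $\mathcal G$ contains two databases of at most $2d$ records whose ranks differ by at least $0.4d$. Accurate answers on them differ by at least $d/15$, a contradiction.

In part 2, fix the transcript $y$ of a run that halts within $T$ steps. The same calculation shows that $\ell_y$ varies by at most $1/20$ on its set $\mathcal G$. Since $r\ge1$, the failure of the bound also gives $\epsilon\sqrt d\le c_0^{5/2}<10^{-5}$. Lemma 3.2 gives

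$$
\nu\big(\ell_y\ge\mathbf E_\nu\ell_y-2\epsilon\sqrt d\big)\ge1-1/e,\qquad
\mathbf E_\nu e^{\ell_y}\le e^{\mathbf E_\nu\ell_y+\epsilon^2d}.
$$

The event on the left meets $\mathcal G$. So $\ell_y\ge\mathbf E_\nu\ell_y-2\epsilon\sqrt d-1/20$ throughout $\mathcal G$, and

$$
\mathbf E_\mu\Pr[y\mid x]\;\ge\;0.98\,e^{-1/20-2\epsilon\sqrt d-\epsilon^2d}\;\mathbf E_\nu\Pr[y\mid x]\;\ge\;0.9\,\mathbf E_\nu\Pr[y\mid x].
$$

Sum over all such transcripts whose output exceeds $0.7d$. By accuracy, their total probability is at least $2/3-o(1)$ under $\nu$ and at most $1/3+o(1)$ under $\mu$. This is a contradiction. ∎

**Corollary 5.1.** *At $\epsilon=d^{-3/4}$, a polynomial-time HOARe² program releases the rank of at most $2d$ vectors with expected error $d^{3/4}$. Over any library of fixed width, a DFuzz program typed at the same $\epsilon$ needs $2^{\Omega(d^{1/10})}$ steps to achieve error $d/6$ with probability $2/3$.*

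### 5.3 Private decoding

Part 2 of Theorem 5.1 is informative only for $\epsilon$ below $d^{-1/2}$. Our second example allows much larger $\epsilon$. Its input is a list, as in the fragment embedded in [2], so the program can read every entry directly.

Let $Q=2^k$ and $N=kQ$. A *codeword* is the table of values of a polynomial of degree less than $3Q/4$ over $\mathbb F_Q$, written as $N$ bits. For $N^{-1/2}\le\epsilon\le1$, put $m=\lfloor\epsilon Q/8k\rfloor$. The *message* of a codeword consists of the first $m$ bits of its coefficients of degree at least $Q/2$. A program *decodes within $T$ steps* if, on every codeword, it outputs the message within $T$ steps with probability at least $2/3$. Inputs are adjacent when they differ in one bit.

**Theorem 5.2 (Decoding).** *For all sufficiently large $k$ and all $N^{-1/2}\le\epsilon\le1$, a HOARe² program typed as $\epsilon$-private decodes in polynomial time. If a program $P:\;!_\epsilon\,\mathbb R\ \mathsf{list}[N]\multimap\mathfrak M[\mathbb R]$ over a library of width $r$ decodes within $T$ steps, then*

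$$
r+\log T\ge\epsilon^{-1/4}/k^2 .
$$

For fixed $r$, this bound is superpolynomial at $\epsilon=(\log N)^{-13}$. It gives $T\ge2^{N^{\Omega(1)}}$ at $\epsilon=N^{-\gamma}$, for every fixed $0<\gamma\le1/2$.

*Proof.* Let $\rho=Q/8$. Distinct codewords differ in at least $2\rho+1$ symbols. If $x$ is at symbol distance $i\le\rho$ from a codeword, let $f_j(x)=\pm(\rho-i)$, with the sign given by the $j$-th message bit. Otherwise let $f_j(x)=0$. Reed–Solomon decoding computes these functions in polynomial time. Each has sensitivity 1, because every neighbor of a word at distance less than $\rho$ decodes to the same codeword.

Apply Lemma 5.1 and output the signs. On a codeword, some sign is wrong with probability at most $me^{-\epsilon\rho/m}\le me^{-k}=o(1)$. This proves the upper bound.

For the lower bound, take $q=1/2$ and $b=2k$. Let $\mu_\theta$ be uniform on the codewords with message $\theta$. The coefficients of degree below $Q/2$ are uniform, so any $Q/2=N/b$ bits are uniform. Thus each $\mu_\theta$ is a $0$-local copy of $\nu$.

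Suppose the bound fails. Then $\epsilon<k^{-8}$, and the circuits of Theorem 4.1 have

$$
L\le(\log k+9)\,\epsilon^{-1/4}/k^2=o(\epsilon N).
$$

Fix the transcript $y$ of a run that halts within $T$ steps. Apply Theorem 3.1 to $\ell_y$ with $t=2N\sqrt\epsilon\le2n$. Under $\nu$ and under every $\mu_\theta$, the complement of $\mathcal G$ has probability at most $2^{L+1}Le^{-2\epsilon N}\le e^{-\epsilon N}$. On $\mathcal G$, the function $\ell_y$ varies by at most

$$
W=1280\,kL^2\epsilon^{3/2}N\le1280\,(\log k+9)^2\,\epsilon N/k^3=o(m).
$$

On the whole cube it varies by at most $\epsilon N$. Writing $\ell^*$ for its maximum on $\mathcal G$, we obtain

$$
\mathbf E_{\mu_\theta}e^{\ell_y}\le2e^{\ell^*},\qquad \mathbf E_\nu e^{\ell_y}\ge\tfrac12e^{\ell^*-W}.
$$

So $y$ is at most $4e^W$ times as likely under $\mu_\theta$ as under $\nu$. Sum over the transcripts with output $\theta$, and then over $\theta$. This gives $\frac23\,2^m\le4e^W$, which is false for large $k$. ∎

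## 6 Related Work

Our results connect type systems for privacy with circuit complexity. We describe the closest work on each side.

**Sensitivity type systems.** *Fuzz* [20] and *DFuzz* [6] have many successors, among them Duet [17] and the recent Forte [1]. We make no claim about their additional metrics or privacy notions. The closest result to ours is the embedding theorem of Barthe et al. [2]. Corollary 5.1 rules out an efficient converse for libraries of fixed width. Gaboardi, Nissim and Purser [7] show that deciding whether a given program is private is hard. That result leaves open whether some efficient program for the same task has a type.

**Black-box and local privacy.** Lipschitz filters [11, 13] and privacy wrappers [14] enforce low sensitivity or privacy on a function given as an oracle, and strong query lower bounds are known in that setting. Our functions are explicit, and the programmer may exploit all of their structure. The hidden subspace in §5.2 is in the spirit of the use of parities to separate local from central privacy [12]. Typed programs are not confined to the local model, since they may compute nonlinear functions of exact counts before adding noise.

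**Circuit lower bounds.** Discarding a small exceptional set at each gate is the plan of Razborov's method of approximations [19]. Lower bounds for monotone circuits with real gates are due to Pudlák [18] and to Haken and Cook [8]. Harnik and Raz [9] use limited independence to construct hard functions. Ikenmeyer et al. [10] prove a conceptually close result: a robustness requirement, hazard-freeness, can make an easy function exponentially hard. The classical monotone arguments compare sparse positive examples with denser negative ones. Our two distributions have the same density and our gates may negate, so we work with the certificates instead.

**Limited independence.** McDiarmid's inequality [15] assumes fully independent inputs. Limited independence suffices for the concentration of sums [21], and it fools constant-depth circuits [3]. Theorem 3.1 gives a concentration result for circuits of any depth, provided that their sensitivity has a compositional certificate. Lemma 3.2 is a standard martingale estimate; see, for example, [4].

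## 7 Future Directions

The main restriction is that numeric primitives return one value. The conditional swap of [20], of type $\mathbb R\otimes\mathbb R\multimap\mathbb R\otimes\mathbb R$, divides a change in its input between two outputs in a way that depends on the data. Our libraries can express it only at a larger grade. We do not know whether the lower bounds survive when it is added at grade 1, or when joins are added.

Two quantitative questions also remain. Our separations for private programs need $\epsilon$ to tend to zero, and we have none for constant $\epsilon$. In addition, the gap of about $\sqrt d$ for rank may grow to nearly $d$ when the library contains only arithmetic, minimum and maximum. The Hadamard example in §3.4 suggests that a proof would have to use more about those gates than their Lipschitz constants.
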